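# A Tight Black Box Analysis of Conservative Updates over Symmetric Bloom Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—A conservative update sketch is a stack of Bloom filters that share their hash functions. This paper asks how much the false positive rate of one filter says about the error of the stack. Consider a symmetric filter that hashes items independently, each to at most $d$ possibly correlated cells, and holds $n$ items at a fixed false positive rate of at most $1/8$. With separate hash functions on each level, the expected error after $N$ arrivals is $O(N/n)$. With shared hash functions and long streams, the worst case over all such filters is $(1+o(1))(N/n)\ln d$ as $d$ grows. If no item repeats, it drops to $\Theta((N/n)\ln\ln d/\ln\ln\ln d)$. For some symmetric filters, a vanishing fraction of repeated arrivals multiplies the error by nearly $\ln d$.**

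## I. Introduction

Traffic monitors, caches and text processing systems often count more items than they can store. A common solution is a Count-Min sketch [5] or a Spectral Bloom Filter [4] with the *conservative update* rule [4, 7], under which an arrival increments only the smallest of its counters.

Einziger and Friedman [6] observed that such a sketch is a stack of Bloom filters, which they named the *Layered Counting Sketch* (LCS). An arrival is added to the lowest level that does not contain it. Their analysis accesses the filter only through its false positive function, and they apply it to two filter layouts.

This suggests a general design rule. Many other layouts are in use, such as blocked filters [15] and double hashing [12], and their false positive rates are known. If a filter holds $n$ items, each level should absorb about $n$ arrivals before it starts passing them upwards. The error after $N$ arrivals should then be about $N/n$. The difficulty is that all levels use the same hash functions, so the input of a level is selected by the very randomness on which that level relies.

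We therefore ask: *by what factor can the error exceed $N/n$?* We call this factor the *overhead*. We determine its worst case over symmetric filters, in which all items are hashed alike, as a function of the number $d$ of cells per item. Items are hashed independently, streams are long and do not depend on the hashing, and the false positive rate at $n$ items is at most a fixed $\delta\le 1/8$.

| Hash functions of the levels | Streams | Largest overhead as $d\to\infty$ |
|---|---|---|
| separate | arbitrary | at most $1/(1-\delta)$ |
| shared | arbitrary | $(1+o(1))\ln d$ |
| shared | no repeated items | $\Theta(\ln\ln d/\ln\ln\ln d)$ |

The first two upper bounds are simple. The main contributions are the lower bound in the second row and both bounds in the third. The upper bound in the third row follows from an explicit tail inequality for finite sketches and streams. The same inequality gives overhead at most $1+o(1)$ on streams without repetitions when the false positive rate is polynomially small in $d$ and $n=\Omega(\ln d)$. The lower bounds use specially constructed filters, and so limit what any black box analysis can prove.

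Section II reviews earlier work, and Section III defines the model. The upper bounds appear in Section IV and the matching constructions in Section V. Section VI discusses what remains open.

## II. Related Work

The closest work is [6], from which we take the LCS and much of our notation. It bounds the error from below by the false positive rate of a filter that holds only the frequent items. For i.i.d. streams, it also gives a recursive upper estimate based on the false positives that occur while a level fills.

Bianchi et al. [3] studied streams without repetitions through a fluid approximation, and found experimentally that they form the worst case. Ben Mazziane and Marfoq [2] stated this as a conjecture for uniformly random $d$-subsets of cells, and bounded the error on such streams through finite Markov chains. For i.i.d. streams, per item bounds are given in [1]. Fusy and Kucherov related the error on uniform streams to hypergraph peelability [9] and considered varying the number of hash functions [8]. Each of these works treats specific layouts. We know of no earlier study of the worst layout with a given false positive rate.

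We borrow several ideas. Lemma 4.2 combines the Count-Min argument [5] with the random sampling argument for $\varepsilon$-nets [11]. Theorem 4.4 uses a first moment bound on chains of arrivals, as is classical for increasing subsequences [10]. The online selection in Lemma 4.3 is in the spirit of Rubinstein's potential function for downward-closed constraints [16], with a different potential and objective. The spreading from a seed in Section V-B resembles spatial coupling [13].

## III. Preliminaries

### A. Bloom Filter Configurations

**Definition** A *$d$-configuration* is a finite set of cells with a distribution $\mu$ on nonempty sets of at most $d$ cells. Each item $T$ receives an independent hash set $B[T]\sim\mu$. The false positive function is
$$FP(n)=P(B_0\subseteq B_1\cup\dots\cup B_n),$$
where $B_0,\dots,B_n\sim\mu$ are independent. The *load* of a cell $v$ is $P(v\in B_0)$.

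**Definition** A configuration *holds $n$ items at rate $\delta$* if $P(B\subseteq B_1\cup\dots\cup B_n)\le\delta$ for every $B$ in the support of $\mu$. It is *symmetric* if $\mu$ is uniform on the orbit of one set under a group of permutations of the cells.

A symmetric configuration holds $n$ items at rate $\delta$ exactly when $FP(n)\le\delta$. Examples include one uniform cell in each of $d$ equal rows, a uniform $d$-subset, a uniform $d$-subset of a uniformly chosen block, and double hashing with a nonzero step in a table of prime size.

### B. The Layered Counting Sketch

An LCS has one filter on each level $1,2,\dots$, and an arrival is added to the lowest level that does not contain it. The estimate $T_A$ of an item $T$ is the number of consecutive levels, starting from the first, that contain $T$. Its true count is $T_R$.

Unless stated otherwise, all levels use the same hash sets. The LCS is then the conservative update sketch [6]. Each cell $v$ has a counter $c(v)$, initially zero, and $T_A=\min_{v\in B[T]}c(v)$. An arrival with hash set $B$ is added at level $j=1+\min_{v\in B}c(v)$, and sets $c(v)\leftarrow\max(c(v),j)$ for all $v\in B$. Thus $c(v)$ is the highest level at which an arrival containing $v$ was added.

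**Definition** Given a configuration and an integer $n$, the *overhead* on a class of streams is
$$\limsup_{N\to\infty}\ \sup\ \frac nN\,E[T_A-T_R].$$
The supremum is over items $T$ and streams of length $N$ in the class. Streams are fixed before the hash sets are drawn.

### C. Basic Facts

*Lemma 3.1:*

(a) For $v\in B[T]$, the counter $c(v)$ is at least $T_R$ and at most the number of arrivals containing $v$.

(b) $T_A-T_R$ is at most the estimate of $T$ on the stream with all arrivals of $T$ deleted.

(c) The smallest counter after a concatenation of streams is at least the sum of the smallest counters that the streams produce separately.

**Proof** An arrival raises the minimum over its hash set by one, and raises no counter by more than one. This gives (a). The update is monotone in the counters and commutes with adding a constant to all of them. For (b), replace each arrival of $T$ by an increment of all counters. For (c), lower all counters to their minimum between consecutive streams. ∎

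*Lemma 3.2:* Suppose that a trial has $W$ mutually exclusive outcomes of probability $p<1$ each. The probability that all of them occur in $n$ independent trials is at most $e^{np/(1-p)}/W$.

**Proof** The number of missing outcomes has mean $W(1-p)^n\ge We^{-np/(1-p)}$. Its indicators are negatively correlated, so its variance is at most its mean. Apply Chebyshev's inequality. ∎

## IV. Bounding the Error Through the False Positive Rate

### A. Separate Hash Functions

We first verify that the design rule is correct when nothing is shared.

*Lemma 4.1:* Suppose that a configuration holds $n$ items at rate $\delta\le1/4$, and that each level draws its hash sets independently. Then, on every stream of length $N$,
$$E[T_A-T_R]\le\frac{N}{(1-\delta)n}.$$

**Proof** Let $1\le u\le n$, and let $g$ be the probability that $u$ items cover a given hash set. Splitting $n$ items into groups of $u$ gives $(1-g)^{\lfloor n/u\rfloor}\ge1-\delta$, so $g\le 2\ln(4/3)\,u/n\le u/n$. Hence $FP(u)\le\min(u,n)/n$ for all $u\ge0$.

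The sequence of arrivals that reach level $i$ depends only on the hash sets of the lower levels. Condition on those, and let $A_i$ be the number of distinct items in the sequence. Each of the first $\min(A_i,n)$ of them is added to level $i$ with probability at least $1-\delta$. There are $N$ additions in total, so
$$(1-\delta)\sum_iE\min(A_i,n)\le N.$$
The item $T$ is added to $T_R$ levels. Any other level contains $T$ only if other items that reached it cover $T$ there. Therefore $E[T_A-T_R]\le\sum_iE\,FP(A_i)$, and the lemma follows. ∎

Levels with separate hash functions are not nested, so they cannot be stored as one counter per cell. From here on the hash functions are shared.

### B. Arbitrary Streams

**Definition** Let $D_i$ be the number of items that arrive at least $i$ times.

An item that never arrives has $P(T_A\ge k)\ge FP(D_k)$ by Lemma 3.1(a). This is the lower bound of [6]. It has the following counterpart.

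*Lemma 4.2:* For every $d$-configuration, stream, item $T$ and $k\ge1$,
$$P(T_A-T_R\ge k)\le 2\,FP\left(\left\lceil \frac{D_1+\dots+D_k}{k}\,\ln(2d)\right\rceil\right).$$
If the configuration holds $n$ items at rate $\delta<1$, then also $E[T_A-T_R]\le\frac Nn\ln\frac d{1-\delta}$.

**Proof** Give each item $T'\ne T$ the weight $\min(T'_R,k)$. The total weight is at most $D_1+\dots+D_k$, and we may assume that it is positive. Let $u$ be the argument of $FP$ above, and sample $u$ items with replacement, in proportion to their weights. The sample is independent of the hashing, so it covers $B[T]$ with probability at most $FP(u)$.

If $T_A-T_R\ge k$, then by Lemma 3.1(a) each cell of $B[T]$ belongs to other items of total weight at least $k$. The sample misses each cell with probability at most $1/(2d)$, and so covers $B[T]$ with probability at least $1/2$. This proves the first claim.

For the second, let $\rho$ be the smallest load in $B[T]$. A union bound gives $1-\delta\le de^{-n\rho}$. Given $B[T]$, the expected error is at most $\rho N$ by Lemma 3.1(a). ∎

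### C. Scanning the Stream Backwards

Lemma 4.2 holds even without conservative updates. To do better, we follow the causes of a large estimate. If $T_A\ge k$, then every cell of $B[T]$ was touched by an arrival whose own estimate was at least $k-1$. We would like to pick a cell with few recent arrivals and apply induction to them.

Picking the cell in hindsight would correlate these arrivals with their estimates. We therefore scan the stream backwards, and decide about each arrival before looking at anything that precedes it.

In this subsection, arrivals form a Poisson process of rate one, with independent hash sets. The *lag* of an arrival is its distance in time from the query.

**Definition** For a set of cells $U$, let $\varphi(U,r)$ be the probability that the arrivals in an interval of length $r$ do not cover $U$. Let $\Phi(U,r)=-\ln\varphi(U,r)$.

We have $\Phi(\emptyset,r)=\infty$, while $0\le\Phi(U,r)\le r$ for nonempty $U$. The backward equation of the covering process is
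$$\partial_r\varphi(U,r)=E_{B\sim\mu}\,\varphi(U\setminus B,r)-\varphi(U,r).$$
For nonempty $U$, it gives
$$\partial_r\Phi(U,r)=E_{B\sim\mu}\left[1-e^{-\Delta}\right],\qquad \Delta=\Phi(U\setminus B,r)-\Phi(U,r)\in[0,\infty].\tag{1}$$

*Lemma 4.3:* **Marking lemma:** Let $0<\varepsilon<1$, $0<\delta\le1/4$ and $t>0$. Let $B_0$ be a set of at most $d$ cells with $\varphi(B_0,t)\ge1-\delta$. Put
$$\Lambda=\ln\frac{\ln(d/\delta)}{\delta},\qquad\theta=\frac{\Lambda}{(1-\varepsilon)t},\qquad\kappa=\frac{4\delta}{\varepsilon\Lambda}.$$
There is a rule for marking arrivals such that:

1. Whether an arrival is marked depends only on its lag, its hash set, and the arrivals of smaller lag.
2. For some cell $v\in B_0$, all arrivals containing $v$ are marked.
3. The sum of $e^{-\theta u}$ over the lags $u$ of the marked arrivals has expectation at most $\kappa$.

**Proof** Let $L=\ln(d/\delta)$, and let $U_0$ consist of the cells of $B_0$ with load at most $L/t$. The other cells of $B_0$ are all covered in time $t$, except with probability $de^{-L}=\delta$. Hence $\varphi(U_0,t)\ge1-2\delta$. In particular, $U_0$ is nonempty and $\Phi(U_0,t)\le3\delta$.

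For $0\le u\le\tau=(1-\varepsilon)t$, define a price and a virtual clock by
$$a(u)=\varepsilon\theta t\,e^{-\theta u},\qquad r(u)=t-u-\int_0^ua(z)\,dz.$$
The integral is at most $\varepsilon t$, so $r(u)\ge0$.

Scan the arrivals by increasing lag, and maintain a set $U$ of candidate cells, initially $U_0$. At an arrival with lag $u\le\tau$ and hash set $B$, compute $\Delta$ as in (1) with $r=r(u)$.

- If $\Delta>a(u)$, mark the arrival and leave $U$ unchanged.
- Otherwise, replace $U$ by $U\setminus B$.

An arrival that would empty $U$ has $\Delta=\infty$, so $U$ stays nonempty. At lag $\tau$, let $v$ be the first cell of $U$ in a fixed order. Beyond that lag, mark exactly the arrivals containing $v$. Properties 1 and 2 are immediate.

For $u\le\tau$, let $Z(u)$ be $\Phi(U,r(u))$ plus the prices of the arrivals marked so far. At an arrival, $Z$ jumps by $\min(\Delta,a)$. By (1), between arrivals it decreases at rate $(1+a)E_B[1-e^{-\Delta}]$. Writing $z=\min(\Delta,a)$, we have
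$$1-e^{-\Delta}\ge1-e^{-z}\ge\frac z{1+z}\ge\frac{z}{1+a}.$$
So the expected gain from jumps never exceeds the decrease between them. The jumps and the rate of decrease are bounded, hence $Z$ is a supermartingale, and $EZ(\tau)\le Z(0)\le3\delta$.

Since $\Phi\ge0$, lags up to $\tau$ contribute at most $3\delta/(\varepsilon\theta t)$ to the expectation in property 3. Arrivals of larger lag are independent of $v$, and contribute at most
$$\frac Lt\cdot\frac{e^{-\theta\tau}}\theta=\frac\delta{\theta t}.$$
As $\theta t\ge\Lambda$, the total is at most $\kappa$. ∎

### D. Approximation Accuracy Without Repetitions

*Theorem 4.4:* Suppose that a $d$-configuration holds $n$ items at rate $\delta_0$. Let $0<\varepsilon<1$ and $\delta_0+e^{-\varepsilon^2n/2}\le\delta\le1/4$, and define $\Lambda$ and $\kappa$ as in Lemma 4.3. If no item other than $T$ repeats in a stream of length $N$, then for every integer $k\ge0$,
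$$P(T_A-T_R\ge k)\le2\exp\left(\frac{\Lambda N}{(1-\varepsilon)^2n}\right)\kappa^k.$$
If $\kappa<1$, the overhead on streams without repetitions is therefore at most
$$\frac{\Lambda}{(1-\varepsilon)^2\ln(1/\kappa)}.\tag{2}$$

**Proof** Put $t=(1-\varepsilon)n$. By the Chernoff bound, an interval of length $t$ has more than $n$ Poisson arrivals with probability at most $e^{-\varepsilon^2n/2}$. So Lemma 4.3 applies to every hash set.

Feed the sketch with the Poisson arrivals at positive times. Let $c_s(B)$ be the smallest counter in $B$ just before time $s$. We claim that for every hash set $B_0$ and every $s\ge0$,
$$P(c_s(B_0)\ge k)\le e^{\theta s}\kappa^k.\tag{3}$$
This is clear for $k=0$. For $k\ge1$, run the marking rule for $B_0$ backwards from time $s$. If $c_s(B_0)\ge k$, the cell $v$ of property 2 has counter at least $k$. Hence some marked arrival, with lag $u<s$ and hash set $B$, has $c_{s-u}(B)\ge k-1$.

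Let $m(u,B)$ be the probability that an arrival placed at lag $u$ with hash set $B$ is marked. Marking depends on the times after $s-u$, whereas $c_{s-u}(B)$ depends on the times before it, so the two are independent. The Mecke formula [14] expresses an expected sum over Poisson points as an integral over one added point. Together with the induction hypothesis and property 3, it gives
$$
\begin{aligned}
P(c_s(B_0)\ge k)&\le\int_0^s\sum_B\mu(B)\,m(u,B)\,P(c_{s-u}(B)\ge k-1)\,du\\
&\le e^{\theta s}\kappa^{k-1}\int_0^\infty\sum_B\mu(B)\,m(u,B)\,e^{-\theta u}\,du\ \le\ e^{\theta s}\kappa^k.
\end{aligned}
$$

By Lemma 3.1(b), we may assume that $T$ never arrives and that the stream has at most $N$ items, all distinct. A Poisson variable with integer mean $N$ is at least $N$ with probability at least $1/2$, and counters never decrease. So (3) at $s=N$ gives the tail bound. Summing it over $k$ gives $E[T_A-T_R]\le\theta N/\ln(1/\kappa)+O(1/(1-\kappa))$, which proves (2). ∎

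*Corollary 4.5:* Suppose that a $d$-configuration holds $n$ items at rate $\delta_0$. As $d\to\infty$, its overhead on streams without repetitions is

(a) $O(\ln\ln d/\ln\ln\ln d)$ if $\delta_0\le1/8$;

(b) at most $1+o(1)$ if $\delta_0\le d^{-\gamma}$ and $n\ge\gamma\ln d$ for a constant $\gamma>0$.

**Proof** (a) The error is at most $N$, which settles the case $n\le16$. Otherwise, take $\varepsilon=1/2$ and $\delta=1/4$. Then $\Lambda=\ln(4\ln4d)$, and (2) equals $4\Lambda/\ln(\Lambda/2)$.

(b) Fix $\varepsilon$ and take $\delta=2d^{-\gamma\varepsilon^2/2}$. Both $\Lambda$ and $\ln(1/\kappa)$ are $(1+o(1))\ln(1/\delta)$. Now let $\varepsilon\to0$. ∎

## V. Tightness Results

Each construction below raises all counters, and so gives a large error to any item that never arrives. An item is *fresh* if it arrives only once.

### A. A Single Grid

We start with a small example that shows how repeated items do harm.

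*Lemma 5.1:* Fix $0<\delta<1$. For arbitrarily large $d$, there are a symmetric $d$-configuration with at most $d^2$ cells and an $n$ with $FP(n)\le\delta$ whose overhead is $\Omega(\sqrt{\ln d})$.

**Proof** Take a grid with $W$ columns and $R=\lceil(W\ln W)/\delta\rceil$ rows, and let $d=R+W$. An item *owns* a uniform row and an independent uniform column, and its hash set is their union.

Let $n=\lfloor(W-1)(\ln W)/2\rfloor$. A row is covered only if some item owns it or every column is owned. By Lemma 3.2, $FP(n)\le n/R+W^{-1/2}\le\delta$ for large $W$.

Send $h=\lfloor\sqrt{RW}\rfloor$ heavy items, $k$ times each, and then $4hk$ fresh items. As $h=o(R)$, the heavy items own at least $h/2$ different rows with probability $1-o(1)$. All counters in these rows reach $k$. A fresh item that owns such a row raises the minimum of its column by one, as long as that minimum is below $k$.

Each column expects at least $2kh^2/(RW)\ge3k/2$ such items. For large $k$, all counters therefore reach $k$ with probability $1-o(1)$. Since $N=5hk$, the overhead is $\Omega(n/h)=\Omega(\sqrt{\ln d})$. ∎

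### B. A Ring of Grids

In a single grid, the heavy items must raise the rows themselves. We now let the fresh items of one grid raise the rows needed by the next, so that the heavy items only have to start the process.

*Theorem 5.2:* Fix $0<\eta<1/8$. For every sufficiently large $d$, there are a symmetric $d$-configuration and an $n\ge\ln d$ with $FP(n)\le d^{-\eta/2}$ such that the following holds. There are arbitrarily long i.i.d. streams on which, with probability at least $1-\eta$, every counter is at least $(1-7\eta)(N/n)\ln d$. In expectation, repeated items account for a fraction $O(d^{-3/4})$ of the arrivals.

**Proof** Let $W=\lfloor d^{1-2\eta}\rfloor$ and $R=d-W$, and let $Q$ be a large multiple of $W$. Take $Q$ grids, indexed modulo $Q$, each with $R$ rows and $W$ columns. An item picks a uniform index $q$, and owns a uniform column of grid $q$ and a uniform row of grid $q-1$. Its hash set is their union. The configuration is symmetric, since we may rotate the ring and permute the rows and columns of each grid.

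*False positives.* Let $n=\lfloor(1-\eta)(QW-1)\ln W\rfloor$. A row is covered only if it is owned or all columns of its grid are owned. By Lemma 3.2, for large $d$,
$$FP(n)\le\frac n{QR}+W^{-\eta}\le2W^{-\eta}\le d^{-\eta/2}.$$

*A seed.* Fix $Q$ heavy items, and call a grid a *seed* if they own all its columns. Divide them into $W$ equal groups. Group $w$ owns column $w$ of a given grid with probability at least $1-e^{-1/W^2}$. So the expected number of seeds is at least $\beta Q$, where $\beta=(1-e^{-1/W^2})^W$ does not depend on $Q$.

Rehashing one item changes the number of seeds by at most one. By the Efron–Stein inequality, its variance is at most $Q/2$. Choose $Q\ge1/(\eta\beta^2)$. Then a seed $q_0$ exists with probability at least $1-\eta/2$.

*The stream.* Let $J=\lceil Q/\eta\rceil$. The stream has $J$ rounds of $sQ(W+1)$ arrivals each, where $s\to\infty$. An arrival is any given heavy item with probability $1/(Q(W+1))$. Otherwise, it is uniform in a pool of $N^3$ other items. Heavy items thus form an expected fraction $1/(W+1)$ of the stream, and with probability at least $1-1/N$ all other arrivals are fresh.

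Let $s'=\lceil(1-\eta)s\rceil$. By the law of large numbers, for large $s$ the following holds with probability at least $1-\eta/2$. In every round, each heavy item arrives at least $s'$ times, and each column is owned by at least $s'$ fresh items.

*Spreading.* Assume that both events hold. We claim that for $0\le i<Q$, all counters of grid $q_0+i$ are at least $(j-i)s'$ after round $j$. For $i=0$ this is Lemma 3.1(a), and for $j\le i$ it is trivial.

Let $j\ge i\ge1$, and assume the claim after round $j$. Then all counters of grid $q_0+i-1$ are at least $(j-i+1)s'$. An item that owns a column of grid $q_0+i$ has its row in that earlier grid. It therefore raises the minimum of its column by one, unless that minimum is already at least $(j-i+1)s'$. Each column starts round $j+1$ with minimum at least $(j-i)s'$ and receives at least $s'$ arrivals. This proves the claim.

At the end, every counter is at least
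$$(J-Q)s'\ge(1-\eta)^2\frac N{Q(W+1)}.$$
For large $d$, we have $n\ge(1-2\eta)Q(W+1)\ln W$ and $\ln W\ge(1-3\eta)\ln d$. The stated bound follows. ∎

All cells of the ring have the same load. Listing each hash set in random order therefore gives $d$ hash functions, each of them exactly uniform. The ring differs from an ordinary Spectral Bloom Filter only in the correlations between these functions.

*Corollary 5.3:* For large $d$, the configuration of Theorem 5.2 has overhead at least $(1-8\eta)\ln d$ on arbitrary streams, and at most $1+o(1)$ on streams without repetitions.

**Proof** For the first claim, some fixed stream does at least as badly as the random one. The second claim is Corollary 4.5(b). ∎

### C. Streams Without Repetitions

Without heavy items, no seed lasts. We replace the seed by a run of luck in one of many blocks, and let the lucky block pass its gain to all the others.

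*Theorem 5.4:* Fix $0<\delta<1$. For every sufficiently large $d$, there are a symmetric $d$-configuration and an $n$ with $FP(n)\le\delta$ whose overhead on streams without repetitions is $\Omega(\ln\ln d/\ln\ln\ln d)$.

**Proof** Let $\ell$ be the largest integer with $13\ell\ln(4\ell)\le\ln\ln d$. Put
$$\tau=\ln(4\ell),\quad t=\ell\tau,\quad Q=\ell^{3\ell}\le e^{3t},\quad W=\lceil e^{6t}\rceil,\quad M=\lceil(Wt)^2/\delta\rceil,\quad n=\lfloor QWt\rfloor.$$

*The configuration.* There are $Q$ blocks. Each has $W$ *slots* and $2M$ *tags*, and its tags are matched into $M$ pairs. An item picks a uniform block, and then a uniform slot and a uniform tag of that block. The cells are sets of slots and tags, of two kinds:

- A *simple cell* consists of one slot.
- A *mixed cell of block $q$* consists of one tag from each pair of block $q$, together with one slot from every block.

All such sets are cells. The hash set of an item consists of the cells that contain its slot or its tag. The permutations that preserve the blocks and the pairing show that the configuration is symmetric. For large $\ell$, the total number of cells is
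$$QW+Q2^MW^Q\le\exp(e^{13t})\le d.$$

*False positives.* Consider a query and $n$ inserted items. Suppose that the query's tag was not picked, that no pair of its block had both tags picked, and that no block had all its slots picked. Then some mixed cell contains the query's tag and consists only of unpicked slots and tags. This cell is uncovered. By Lemma 3.2,
$$FP(n)\le\frac{Wt}{2M}+M\left(\frac{Wt}{2M}\right)^2+\frac{Qe^{2t}}W\le\frac\delta4+o(1)\le\delta.$$

*Heights.* The *height* of a slot or tag is the highest level at which an item that picked it was added, or zero if there is none. The counter of a cell is the largest height among its members.

Call block $q$ *open to $j$* if both tags of one of its pairs have height at least $j$, or if all slots of some block have height at least $j$. In either case, all mixed cells of block $q$ have counters at least $j$. This gives the following rule.

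(∗) If an item's block is open to $j$ and its slot has height at least $j$, then the item is added at level at least $j+1$.

*A lucky block.* Let fresh items arrive as a Poisson process with rate one per slot. Begin with $\ell$ rounds, each made of two halves of length $\tau$. A slot is *steady* if it is picked in the first half of every round. A block is *lucky* if, in the second half of every round, both tags of one of its pairs are picked by items with steady slots.

By (∗) and induction on $j$, after round $j$ a lucky block is open to $j$ and its steady slots have height at least $j$.

A slot fails to be steady with probability at most $\ell e^{-\tau}=1/4$. So with probability at least $1/2$, at least half the slots of a given block are steady. Condition on first halves for which this happens. In each second half, the numbers of items that pick each tag together with a steady slot are independent Poisson variables, of mean at least $\nu=W\tau/(4M)$.

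We have $\nu=o(1)$ and $M\nu^2=(1+o(1))\delta/(16\ell^2)$. For large $\ell$, some pair is therefore completed in that half with probability at least
$$1-\exp\left(-M(1-e^{-\nu})^2\right)\ge2\ell^{-3}.$$
Hence a block is lucky with probability at least $\frac12(2\ell^{-3})^\ell=2^{\ell-1}/Q$. Luck is independent across blocks, so some block is lucky with probability $1-o(1)$.

*Spreading.* Continue for two periods of length $20t$ each. By the Chernoff bound, the probability that some slot is picked fewer than $\ell$ times in one of them is at most $2QW\cdot2^\ell e^{-10t}=o(1)$.

Otherwise, (∗) shows that all slots of the lucky block reach height $\ell$ in the first period. Every block is then open to $\ell$, so all slots reach height $\ell$ in the second period. Every cell contains a slot, hence all counters are now at least $\ell$.

The whole process takes time $42t$, and with probability $1-o(1)$ it uses at most $43n$ items. Thus $43n$ fresh items raise all counters to $\ell$ with probability at least $1/2$. By Lemma 3.1(c), the smallest counter after $N$ fresh items has expectation at least $\lfloor N/(43n)\rfloor\,\ell/2$. The overhead is at least $\ell/86=\Omega(\ln\ln d/\ln\ln\ln d)$. ∎

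Combining Lemma 4.2 with Corollary 5.3, and Corollary 4.5(a) with Theorem 5.4, answers the question of the Introduction.

*Corollary 5.5:* Fix $0<\delta\le1/8$ and let $d\to\infty$. Over all symmetric $d$-configurations and all $n$ with $FP(n)\le\delta$, the supremum of the overhead is $(1+o(1))\ln d$ on arbitrary streams, and $\Theta(\ln\ln d/\ln\ln\ln d)$ on streams without repetitions.

## VI. Discussion

Sharing hash functions is what allows a stack of Bloom filters to be stored as an array of counters. We have determined its worst case cost for symmetric filters, relative to the error that the false positive rate predicts. Without repetitions the prediction is nearly a valid upper bound, and Theorem 4.4 converts the false positive rate of a blocked or double hashing layout into an error bound with no further analysis. With repetitions, no black box argument can improve the leading term of the Count-Min bound in Lemma 4.2.

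Corollary 5.3 also shows that streams without repetitions can be far from the worst case. This does not refute the conjecture of [2], which concerns uniform $d$-subsets. It does show that a proof must use more than symmetry and the uniformity of each hash function.

Two questions remain. Our ring uses superpolynomially many cells in $d$, and with polynomially many cells we only know that the worst overhead lies between $\Omega(\sqrt{\ln d})$ and $(1+o(1))\ln d$. The ring also needs items of very different frequencies, and we do not know the worst overhead when all items are equally frequent.
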